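# The Price of Effect-Invariance for Online Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effect-invariance requires environments to share the conditional treatment effect, but allows each to have its own main effect. It is known to suffice for identifying a policy that generalizes. We determine what this relaxation of full invariance costs when the policy has to be learned online. For $m$ rounds, split into environments of $\ell$ rounds each, we find the exact exponent of the minimax regret for every $\ell$, every Hölder smoothness $\gamma>1$ and every dimension $d\ge2$. There are three regimes. If environments are short, smoothness of the main effects is of no use. If $\ell\ge m^{d/(2\gamma+d)}$, effect-invariance is as good as full invariance. In between, the rate is set by close pairs of observations from one environment that fall on opposite sides of the decision boundary. The lower bound rests on a moment inequality for polynomial interpolation at random points. We also determine the value of a warm start from an earlier randomized trial.

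## 1 Introduction

Treatment policies are often learned from a succession of environments, such as the users of a mobile health application. Pooling their data requires that something is shared. Under *full invariance*, the conditional law of the outcome $Y$, given covariates $X$ and treatment $T$, is the same in all environments. Saengkyongam et al. (2024) proposed the weaker *effect-invariance* (e-invariance). For a binary treatment it reads
$$\mathbb E^e[Y\mid X=x,T=t]=\nu_e(x)+t\,\tau(x). \tag{1}$$
Only the conditional average treatment effect (CATE) $\tau$ is shared, and the main effect $\nu_e$ varies with the environment $e$. They showed that, under suitable assumptions, this suffices for policy generalization at the population level. They left open how to use it in a contextual bandit.

Is the relaxation statistically free? In a randomized trial it is, because randomization removes $\nu_e$. A learner with small regret, however, can rarely randomize. Under full invariance it hardly needs to, since the jump of the mean outcome across its own decision boundary reveals $\tau$ there.

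The following example shows that this argument fails under (1). Let each environment have a uniform random sign $s_e$, and set
$$\nu_e\equiv s_e/2,\qquad p_e(x)=1+\tfrac12 s_e\operatorname{sign}(x_1-\tfrac12),\qquad \tau\equiv0,$$
where $p_e$ is the covariate density on $[0,1]^d$. Every main effect is constant and the treatment does nothing. Yet the pooled mean outcome jumps by $1/2$ at $x_1=1/2$. Comparisons must therefore be made within environments, and the length of an environment matters.

This paper makes four contributions.

1. **The minimax regret.** Section 2 gives its exponent for all environment lengths, and the threshold at which e-invariance becomes free.
2. **An optimal algorithm.** Section 3 combines randomization with comparisons of close pairs within an environment.
3. **A matching lower bound.** Section 4 shows that no other configuration of observations improves on close pairs.
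4. **Warm starts.** Section 5 determines when an earlier randomized trial changes the rate.

### 1.1 Further Related Work

Invariance was used for causal inference by Peters et al. (2016) and for policy learning by Saengkyongam et al. (2023, 2024). Kostin et al. (2026) study its finite-sample value in linear regression.

Minimax rates for nonparametric bandits in one environment are due to Rigollet and Zeevi (2010) and, for $\gamma>1$, to Hu et al. (2022). With margin exponent one, the latter rate is $m^{d/(2\gamma+d)}$ up to logarithms. This is our full-invariance benchmark. Cai et al. (2024) treat warm starts under full invariance for $\gamma\le1$.

Greenewald et al. (2017) and Krishnamurthy et al. (2018) allow arbitrary main effects and obtain regret of order $\sqrt m$ for linear CATEs. Carranza et al. (2023) treat general CATE classes. These bounds do not exploit a margin condition, and the environment length plays no role in them.

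Several of our tools come from elsewhere. Estimating an effect from a jump is regression discontinuity (Thistlethwaite and Campbell, 1960). Close pairs are used in variance estimation under random design (Robins et al., 2008; Shen et al., 2020), and correcting them with points at a coarser scale is akin to the two-scale approach of Dobriban et al. (2026). The lower bound uses Assouad's method, the Laplace mechanism of Dwork et al. (2006), and an interpolation step in the spirit of Kergin (1980).

## 2 Online policy learning under effect-invariance

### 2.1 Multi-environment contextual bandits

We take an e-invariant set of covariates as given and denote these covariates by $X$.

**Setting 1 (Online multi-environment policy learning).** Fix $d\ge2$, $\gamma>1$ and $L\ge8$, and let $\ell$ divide $m$. The rounds $1,\dots,m$ are split into $m/\ell$ consecutive environments of length $\ell$. Round $i$, in environment $e_i$, proceeds as follows.

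1. $X_i\in[0,1]^d$ is drawn from a density with values in $[1/L,L]$. The density may depend on $i$ and on the earlier covariates.
2. The learner chooses $T_i\in\{0,1\}$, using $X_i$, the past observations and its own randomness.
3. $Y_i\in[-1,1]$ is drawn from a law that depends only on $(e_i,X_i,T_i)$ and has mean (1).

An *instance* specifies all these laws. The learner knows only $m,\ell,d,\gamma,L$.

**Notation.** Write $x=(x_1,z)$ with $z\in[0,1]^{d-1}$, and let $k=\lceil\gamma\rceil-1$. The norm $\|f\|_\gamma$ is the maximum of the sup norms of the partial derivatives of order at most $k$ and the $(\gamma-k)$-Hölder constants of those of order $k$. Positive constants $c,C$ may change from line to line. They never depend on sample sizes or on $\ell$.

**Assumption 1 (Smoothness).** $\|\tau\|_\gamma\le L$, and $\|\nu_e\|_\gamma\le L$ for all $e$.

**Assumption 2 (Regular boundary).** $\partial_1\tau\ge1/L$, and $\tau(\frac14,z)<0<\tau(\frac34,z)$ for all $z$.

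Under these assumptions, the optimal e-invariant policy treats if and only if $x_1>\phi(z)$, for some function $\phi$. Moreover,
$$|x_1-\phi(z)|/L\le|\tau(x)|\le L|x_1-\phi(z)|. \tag{2}$$
By the implicit function theorem, $\phi$ belongs to the set $\Phi$ of functions with values in $[\frac14,\frac34]$ and Hölder norm at most a constant $C_0$.

The regret of a learner is
$$\mathbb E\sum_{i=1}^m|\tau(X_i)|\,\mathbf 1\big\{T_i\ne\mathbf 1\{\tau(X_i)>0\}\big\}.$$
Let $R(m,\ell)$ be its minimax value over all instances satisfying Assumptions 1 and 2.

### 2.2 The minimax regret

Put $\kappa=(\gamma(d+1)-1)/d$ and
$$\varepsilon_{m,\ell}=\operatorname{median}\Big\{m^{-\frac{\gamma}{3\gamma+d-1}},\ \ (m\ell^{\kappa})^{-\frac{\gamma}{\gamma(d+3)+d-1}},\ \ m^{-\frac{\gamma}{2\gamma+d}}\Big\}.$$

**Theorem 2 (The price of e-invariance).** Assume Setting 1 and Assumptions 1 and 2. For every $\eta>0$, all sufficiently large $m$ and all $\ell$ dividing $m$,
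$$m^{1-\eta}\,\varepsilon_{m,\ell}^2\ \le\ R(m,\ell)\ \le\ C\,m\,\varepsilon_{m,\ell}^2\log m .$$
If all $\nu_e$ are required to be equal, then for every $\ell$ the minimax regret lies between $c\,m^{d/(2\gamma+d)}$ and $C\,m^{d/(2\gamma+d)}\log m$.

*Proof.* See Appendix A.4. ∎

For $\ell=m^\alpha$, define
$$\alpha_1=\frac{\gamma d}{\kappa(3\gamma+d-1)}\ <\ \alpha_2=\frac d{2\gamma+d}.$$
Theorem 2 then gives three regimes.

| Environment length | Limit of $\log R/\log m$ | Source of information |
|---|---|---|
| $\alpha\le\alpha_1$ | $\dfrac{\gamma+d-1}{3\gamma+d-1}$ | randomization near the boundary |
| $\alpha_1\le\alpha\le\alpha_2$ | $1-\dfrac{2\gamma(1+\kappa\alpha)}{\gamma(d+3)+d-1}$ | close pairs across the boundary |
| $\alpha\ge\alpha_2$ | $\dfrac d{2\gamma+d}$ | regression discontinuity within environments |

For example, if $d=\gamma=2$, the exponent is $3/7$ up to $\alpha=8/35$. It then decreases linearly and reaches $1/3$ at $\alpha=1/3$.

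Thus e-invariance has the same exponent as full invariance exactly when $\alpha\ge\alpha_2$. Below this threshold it costs a power of $m$, although both mean outcomes in every environment are as smooth as in Hu et al. (2022).

Setting 1 allows the covariates of a user to be dependent over time. The threshold is not caused by this dependence.

**Proposition 3 (Independent covariates).** Restrict to instances whose covariates are independent, and identically distributed within each environment. For large $m$, the minimax regret is at least
$$c\,m\,\min\big\{m^{-\frac{2\gamma}{3\gamma+d-1}},\ (m\ell)^{-\frac{\gamma}{\gamma+d}}\big\}.$$
Hence, in this class too, the exponent $d/(2\gamma+d)$ is attainable if and only if $\alpha\ge\alpha_2$.

*Proof.* See Appendix A.4. ∎

## 3 Learning the decision boundary

Define the increasing function
$$I(\delta)=\max\big\{\delta,\ \min\{\delta^{1/\gamma},\ \ell^\kappa\delta^{d+1}\}\big\},\qquad 0<\delta\le1.$$
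It describes the fraction of rounds that are informative about a change of size $\delta$ in the CATE near the boundary. The quantity $\varepsilon_{m,\ell}$ is the solution of
$$m\,\varepsilon^{2+(d-1)/\gamma}\,I(\varepsilon)=1. \tag{3}$$

The term $\delta$ comes from randomizing within distance $\delta$ of the boundary. For the other two terms, consider a treated and an untreated observation from one environment, at distance $r$. Other observations from that environment lie at distance $\rho\approx\ell^{-1/d}$. They determine the gradients of the mean outcomes up to a bias of order $\rho^{\gamma-1}$. The pair therefore measures the CATE with bias of order $r\rho^{\gamma-1}$. Such pairs make up a fraction $\ell r^{d+1}$ of the rounds, which equals $\ell^\kappa\delta^{d+1}$ when the bias is $\delta$. The gain stops when $r=\rho=\delta^{1/\gamma}$.

**Proposition 4 (Measuring the CATE along a boundary).** Assume Setting 1 and Assumption 1. Let $m^{-1/2}\le\zeta\le1/8$. Let $\tilde\phi=\phi_0+s$, where $\phi_0\in\Phi$ and $|s|\le1/8$ are determined by the past. There is a procedure that

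1. uses at most $C\zeta^{-2-(d-1)/\gamma}I(\zeta)^{-1}\log m$ rounds,
2. chooses $T=\mathbf 1\{x_1>\tilde\phi(z)\}$ whenever $|x_1-\tilde\phi(z)|>\zeta$, and
3. estimates $z\mapsto\tau(\tilde\phi(z),z)$ with uniform error at most $C_1\zeta$, with probability at least $1-m^{-2}$.

*Proof.* See Appendix A.1. ∎

**Algorithm 1 (Boundary refinement).** Let $J=\lceil16L^2\rceil$ and take $C_1\ge1$. Stop whenever round $m$ is reached.

1. Randomize for $C\log m$ rounds and compute $\phi_0\in\Phi$ within $\delta=1/8$ of $\phi$ (see Appendix A.4).
2. While $\delta\ge\varepsilon_{m,\ell}$, run the following phase.
   - For $j=-J,\dots,J$, apply Proposition 4 with $\tilde\phi=\phi_0+j\delta/J$ and $\zeta=\delta/(32LC_1)$. Call the estimate $\hat\psi_j$.
   - Let $\hat\jmath(z)$ minimize $|\hat\psi_j(z)|$.
   - Replace $\phi_0$ by an element of $\Phi$ within $\delta/4$ of $\phi_0+\hat\jmath\,\delta/J$ in sup norm, and halve $\delta$.
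3. In the remaining rounds, treat if and only if $x_1>\phi_0(z)$.

For measurability, elements of $\Phi$ are chosen from a fixed countable subset that is dense in sup norm. If none qualifies, an arbitrary one is used.

## 4 Hiding a treatment effect in the main effects

Algorithm 1 looks only for close pairs. A learner could also use larger clusters, or points that lie almost on a line or a conic. We show that this does not improve the exponent.

### 4.1 Interpolation at random points

For $y=(y_1,\dots,y_N)$ in the unit ball $\mathbb B\subset\mathbb R^d$, let $\Lambda(y)$ be the least norm of a polynomial $P$ of degree at most $N$ with $P(0)=1$ and $P(y_j)=0$ for all $j$. Here the norm is the Euclidean norm of the coefficients. For $u\in(0,1]$, let
$$\Lambda^\circ(u,y)=\prod_{j=1}^N\max\{u,|y_j|\}^{-1}.$$
The first quantity is the cost of prescribing one value separately from its neighbours. The second bounds the cost of interpolating a smooth bump of width $u$. We will take $u$ to be the distance to the decision boundary.

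**Lemma 5 (Pairs dominate).** For $d\ge2$, every $N\ge0$ and every $0<p<d+1$,
$$\int_0^1\int_{\mathbb B^N}\min\{\Lambda(y),\Lambda^\circ(u,y)\}^p\,dy\,du<\infty .$$

*Proof.* See Appendix A.2. ∎

For $N=1$ the integral diverges at $p=d+1$. Additional points therefore never lower the critical exponent.

### 4.2 Masking priors

Let $u(x)=x_1-\frac12$, $\chi=\mathbf 1\{u>0\}$ and $\tau_0=u/4$. Let $1/h\ge2$ be an integer and put $\delta=c_1h^\gamma$. Partition the slab $\{|u|\le h/2\}$ into $h^{1-d}$ cubes $B_b$ with centres $x_b$.

Fix a smooth even function $F$ supported in $(-\frac12,\frac12)$, with $|F|\le1$, $F=1$ on $[-\frac18,\frac18]$ and $\int F=0$. For sign vectors $\omega$, define
$$f_b(x)=\delta\prod_{j=1}^dF\big((x-x_b)_j/h\big),\qquad f_\omega=\sum_b\omega_bf_b,\qquad\tau_\omega=\tau_0+f_\omega .$$
For a small constant $c_1\le1/32$, every $\tau_\omega$ satisfies Assumptions 1 and 2.

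**Definition 6 (Exposure).** For each $\omega$, let $\Pi_\omega$ be a prior on admissible instances with CATE $\tau_\omega$. The family has *exposure* $\pi$ if there are random variables $(X_i,\mu_i,\xi_i)_{i\le m}$, with a joint law not depending on $\omega$, such that the following hold.

1. $|\mu_i|\le1/4$ and $|\xi_i|\le3\delta$.
2. $\sum_i\mathbb P(X_i\in B_b,\ \xi_i\ne0)\le m\pi h^{d-1}+1$ for every $b$.
3. For every learner, the law of the data under $\Pi_\omega$ is within total variation $1/m$ of the following *auxiliary experiment*. The variables $(X_i,\mu_i,\xi_i)_{i\le m}$ are drawn in advance. In round $i$ the learner sees $X_i$, and $Y_i\in\{\pm1\}$ is drawn with mean
$$\mu_i+T_i\tau_0(X_i)+\sum_b\omega_b\Big[(T_i-\chi(X_i))f_b(X_i)+\xi_i\mathbf 1\{X_i\in B_b\}\Big]. \tag{4}$$

A round with $\xi_i=0$ thus carries no information about $\omega$ unless the learner deviates from $\chi$.

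**Proposition 7 (Masking).** There are families of priors with the following exposures.

- (a) Exposure $h$, with $\nu_e\equiv0$ and independent uniform covariates.
- (b) Exposure $C\ell h^{d+1}$, with covariates as in Proposition 3.
- (c) Exposure $m^\eta\ell^\kappa\delta^{d+1}$, for any fixed $\eta>0$, provided $\delta\ge1/m$ and $m$ is large.

*Proof.* See Appendix A.3. ∎

For (c), we draw the covariates of an environment first. We then interpolate $-\chi f_\omega$ at these points by a smooth function, and Lemma 5 bounds how often this fails. Adding Laplace noise to the interpolant allows us to reverse the order of sampling: given the noisy main effect, the covariates still have bounded conditional densities.

## 5 Extension: Warm starts from a randomized trial

Suppose that the learner also has $n$ observations from earlier environments. They follow Setting 1 with the same $\tau$, and their treatments were assigned by fair coins. Let $R(m,\ell,n)$ be the resulting minimax regret.

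**Theorem 8 (Value of a warm start).** Under the assumptions of Theorem 2, let $\varepsilon=\min\{\varepsilon_{m,\ell},\,n^{-\gamma/(2\gamma+d)}\}$. For every $\eta>0$, all sufficiently large $m$, and all $\ell$ and $n$,
$$m^{1-\eta}\varepsilon^2\le R(m,\ell,n)\le C\,m\,\varepsilon^2\log(m+n).$$

*Proof.* See Appendix A.4. ∎

If $\alpha\ge\alpha_2$, the trial improves the rate only when $n$ exceeds $m$. If $\alpha\le\alpha_1$, it does so once $n$ exceeds $m^{(2\gamma+d)/(3\gamma+d-1)}$, which is polynomially smaller than $m$. From that size on, the plug-in e-invariant policy attains the minimax exponent without ever being updated.

## 6 Conclusion and future work

The online price of e-invariance depends on how long each environment is observed. It is a power of $m$ below the threshold $\alpha_2$ and at most logarithmic above it.

Our results have four limitations.

- The bounds match in the exponent, and the lower bound loses a factor $m^{\eta}$.
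- For independent covariates we locate the threshold, but do not determine the exponent for all $\alpha$ below it.
- Lemma 5 uses $d\ge2$, and we make no claim for a single covariate.
- The treatment is binary, the boundary is a graph, and the e-invariant set is given. Learning that set online remains open.

## References

- Cai, C., Cai, T. T. and Li, H. (2024). Transfer learning for contextual multi-armed bandits. *Annals of Statistics*. arXiv:2211.12612.
- Carranza, A. G., Krishnamurthy, S. K. and Athey, S. (2023). Flexible and efficient contextual bandits with heterogeneous treatment effect oracles. *AISTATS*. arXiv:2203.16668.
- Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Preprint on two-scale variance estimation in nonparametric random-design regression.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
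- Greenewald, K., Tewari, A., Klasnja, P. and Murphy, S. (2017). Action centered contextual bandits. *NeurIPS*. arXiv:1711.03596.
- Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research*. arXiv:1909.02553.
- Kergin, P. (1980). A natural interpolation of $C^K$ functions. *Journal of Approximation Theory*.
- Kostin, J., Jalaldoust, K., Bareinboim, E., Kpotufe, S. and Yang, F. (2026). How useful is causal invariance for domain adaptation in finite-sample settings? arXiv:2606.12680.
- Krishnamurthy, A., Wu, Z. S. and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*. arXiv:1803.04204.
- Peters, J., Bühlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction. *JRSS B*.
- Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
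- Saengkyongam, S., Pfister, N., Klasnja, P., Murphy, S. and Peters, J. (2024). Effect-invariant mechanisms for policy generalization. *JMLR*. arXiv:2306.10983.
- Saengkyongam, S., Thams, N., Peters, J. and Pfister, N. (2023). Invariant policy learning: A causal perspective. *IEEE TPAMI*.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*.
- Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.
- Thistlethwaite, D. and Campbell, D. (1960). Regression-discontinuity analysis. *Journal of Educational Psychology*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A Proofs

### A.1 Proof of Proposition 4

We first record a standard regression bound. Partition $[0,1]^q$ into cubes of side $h$, and each cube into $K^q$ equal *cells*, where $K$ is a large constant.

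**Lemma 9.** Let $\|\psi\|_\gamma\le C$, $M\ge2$ and $h\ge1/M$. Suppose that data arrive in steps. For each cell, suppose that each step delivers a measurement $(Z,O)$ with conditional probability at least $p$, where

- $Z$ lies in the cell and $|O|\le C$, and
- given the past, the delivery and $Z$, the mean of $O$ is within $Ch^\gamma$ of $\psi(Z)$.

Then $Cp^{-1}h^{-2\gamma}\log M$ steps suffice to estimate $\psi$ with uniform error $Ch^\gamma$, with probability at least $1-M^{-2}$.

*Proof.* Keep the first $N_0=\lceil Ch^{-2\gamma}\log M\rceil$ measurements in each cell. By comparison with a binomial variable and a union bound, they all exist with probability at least $1-M^{-2}/2$.

In each cube, fit a polynomial of degree $k$ by least squares. Let $w$ be the vector of monomials in coordinates rescaled to the unit cube. All cells have equal weight, so the normalized Gram matrix is within $C/K$ of $\int ww^\top$. Its inverse is therefore bounded when $K$ is large.

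The Taylor remainder of $\psi$ and the measurement bias then contribute at most $Ch^\gamma$ to the error. In each cell, the sum of $w(Z)$ times the centred noise is a martingale with bounded increments. By Azuma's inequality and a union bound, all these sums have norm at most $N_0h^\gamma$ with probability at least $1-M^{-2}/2$. Independence between cells is not needed. ∎

We apply the lemma with $q=d-1$, $M=m$ and $\psi(z)=\tau(\tilde\phi(z),z)$. Since $\gamma>1$, the composition satisfies $\|\psi\|_\gamma\le C$. Let $h$ be the largest reciprocal of an integer with $h^\gamma\le\zeta$. There are two ways to obtain measurements.

*Part 1: Randomization.* A step is one round. If $|x_1-\tilde\phi(z)|\le\zeta$, assign $T$ by a fair coin and record $Z=z$ and $O=2(2T-1)Y$. The mean of $O$ is $\tau(X)$, which is within $L\zeta$ of $\psi(Z)$. Here $p\ge c\zeta h^{d-1}$, so $C\zeta^{-3}h^{1-d}\log m$ rounds suffice.

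*Part 2: Close pairs.* Let
$$\ell'=\min\{\ell,h^{-d}\},\qquad\rho=\ell'^{-1/d},\qquad r=h^\gamma\rho^{1-\gamma},$$
so that $r\le h\le\rho$. Suppose that $\ell'$ exceeds a large constant $\ell_0$. Always treat according to $\tilde\phi$. A step is a block of $\ell'$ consecutive rounds in one environment. Skipping incomplete blocks at most doubles the number of rounds.

Fix a cell, and consider the point of the graph of $\tilde\phi$ above its centre. The function $\tilde\phi$ is Lipschitz with values in $[\frac18,\frac78]$. Hence, within distance $C\rho$ of this point, the treated region and the untreated region each contain a cube of side $\rho$.

Let $D$ be the dimension of the space of polynomials of degree at most $k$ on $\mathbb R^d$. In each of the two cubes, place $D$ balls of radius $c\rho$ around a rescaled fixed unisolvent set. For small $c$, interpolation at one point from each ball is a uniformly bounded operation in rescaled coordinates.

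Split the block into $2D+2$ parts of length at least $c\ell'$. We require each part to hit its own target:

- the first $2D$ parts hit the $2D$ balls;
- the next part contains a point $x^+=(x_1^+,Z)$ with $Z$ in the cell and $0<x_1^+-\tilde\phi(Z)\le r$;
- the last part contains a point $x^-=(x_1^-,z)$ with $|z-Z|\le r$ and $-r\le x_1^--\tilde\phi(z)<0$.

Use the first hit in each part. A target of volume $v$ is hit with conditional probability at least $1-(1-v/L)^{c\ell'}\ge c\min\{1,\ell'v\}$. The three kinds of target have volume at least $c\rho^d$, $crh^{d-1}$ and $cr^d$. Thus
$$p\ge c\,\ell'^2r^{d+1}h^{d-1}.$$

Let $x^*=(\tilde\phi(Z),Z)$. Let $\hat P_+$ and $\hat P_-$ interpolate the outcomes in the treated and untreated balls. With $Y^\pm$ the outcomes at $x^\pm$, set
$$O=\big[Y^++\hat P_+(x^*)-\hat P_+(x^+)\big]-\big[Y^-+\hat P_-(x^*)-\hat P_-(x^-)\big].$$
This is bounded by a constant. Condition on the past and on all covariates of the block. Then $\hat P_\pm$ has mean $P_\pm$, the interpolant of $g_+=\nu_e+\tau$ or $g_-=\nu_e$, respectively. Taylor's theorem gives $|\nabla(g_\pm-P_\pm)|\le C\rho^{\gamma-1}$ within distance $C\rho$ of $x^*$. Since $|x^\pm-x^*|\le Cr$, the mean of $O$ is within $Cr\rho^{\gamma-1}=Ch^\gamma$ of $g_+(x^*)-g_-(x^*)=\psi(Z)$.

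The number of rounds is therefore at most $C\zeta^{-2}h^{1-d}(\ell'r^{d+1})^{-1}\log m$. Using $d\kappa+1=\gamma(d+1)$,
$$\ell'r^{d+1}=\ell'^{\kappa}h^{\gamma(d+1)}=\min\{\ell^\kappa h^{\gamma(d+1)},h\}\ge c\min\{\ell^\kappa\zeta^{d+1},\zeta^{1/\gamma}\}.$$

Use whichever part is faster. If $\ell'\le\ell_0$, then $I(\zeta)\le C\zeta$ and Part 1 suffices. ∎

### A.2 Proof of Lemma 5

The case $N=0$ is trivial. Otherwise, order the points so that $s_j=|y_j|$ is increasing, and put $S=\prod_js_j$. Let $a_{ij}$ be the absolute sine of the angle between $y_i$ and $y_j$.

The affine function $1-\langle x,y_j\rangle/s_j^2$ equals one at $0$, vanishes at $y_j$, and has norm at most $C/s_j$. For $i<j$, there is also a vector $w$ with $\langle w,y_i\rangle=\langle w,y_j\rangle=1$ and $|w|\le2/(s_ia_{ij})$. Using either two single factors or the factor $1-\langle w,x\rangle$, we can annihilate both $y_i$ and $y_j$ at cost
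$$\frac{C}{s_is_j}\min\{1,s_j/a_{ij}\}.$$

We pair the points adaptively. Start with the *open* index $o=1$. Take the next two indices $j,j'$, and pair $o$ with the one that has the smaller of the ratios $s_j/a_{oj}$ and $s_{j'}/a_{oj'}$. The other becomes the open index. Repeat. If one index remains, pair it with the open index. If none remains, annihilate the open point alone.

Multiplying the factors gives $\Lambda\le CA/S$. Here $A\le1$ is the product of the terms
$$\min\{1,\ s_j/a_{oj},\ s_{j'}/a_{oj'}\},$$
with a last term $\min\{1,s_j/a_{oj}\}$ if one index remained.

Write $p=(d+1)q$ with $0<q<1$. The $2q$-th power of a term is at most $(s_j/a_{oj})^q(s_{j'}/a_{oj'})^q$. That of the last term is at most $(s_j/a_{oj})^q$. Given the radii, the directions are independent and uniform, and the open index depends only on earlier directions. Since $d\ge2$ and $q<1$, the sine of the angle to a fixed direction has a finite moment of order $-q$. Averaging over the directions successively gives
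$$\mathbb E\,A^{2q}\le C\prod_{j\ge2}s_j^q.$$

We also have $\Lambda^\circ\le(s_1/u)/S$. Bounding a minimum by a weighted geometric mean, and using $A^d\le A^2$,
$$\min\{\Lambda,\Lambda^\circ\}^{p}\le C\,S^{-(d+1)q}A^{dq}(s_1/u)^q\le C\,S^{-(d+1)q}A^{2q}(s_1/u)^q.$$
The average over directions is at most $Cu^{-q}\prod_js_j^{-dq}$. This is integrable against $du\prod_js_j^{d-1}ds_j$. ∎

### A.3 Proof of Proposition 7

In all three constructions, outcomes take values $\pm1$ and environments are drawn independently.

**Proof of (a).** Take $\mu_i=0$ and $\xi_i=\sum_b(\chi f_b)(X_i)$.

**Proof of (b).** Let $\Psi_b$ be a rescaled fixed smooth function with values in $[0,1]$, supported in $B_b$ and equal to one on the support of $f_b$. For each environment, draw independent uniform signs $s_b$ and set
$$p_e=1-\sum_b\frac{s_b\,\chi f_b}{2\delta},\qquad\nu_e=2\delta\sum_b\omega_bs_b\Psi_b.$$
Since $F$ is even with integral zero, $p_e$ is a density with values in $[\frac12,\frac32]$. For small $c_1$, $\|\nu_e\|_\gamma\le L$. The joint law of the signs and covariates does not depend on $\omega$.

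Given the covariates, the signs remain independent. Suppose that $B_b$ contains exactly one point $X_i$ of the environment. Then $s_b$ has conditional mean $-(\chi f_b)(X_i)/(2\delta)$, and it enters the mean of $Y_i$ only. Averaging it out gives (4) with $\mu_i=\xi_i=0$.

If $B_b$ contains several points of the environment, then (4) holds for them with $\mu_i=0$ and $\xi_i=(2\delta s_b\Psi_b+\chi f_b)(X_i)$. The expected number of such rounds in $B_b$ is at most $Cm\ell h^{2d}$.

**Proof of (c).** Fix $\eta'>0$, small in terms of $\eta,d,\gamma$. Put $\rho=m^{-\eta'}\ell^{-1/d}$ and $N=\lceil3/(d\eta')\rceil$. Constants may now depend on $\eta'$. If $h>c\rho$, then
$$\ell^\kappa\delta^{d+1}=c_1^{d+1}h(\ell h^d)^\kappa\ge c\,h\,m^{-d\kappa\eta'},$$
and (a) suffices. We may thus assume that $h\le c\rho$ for a small constant $c$.

*Part 1: Two systems of functions.* Take a Whitney partition of unity $(\theta_Q)$ of the half-space $\{u>0\}$ (Stein, 1970, Chapter VI). These functions are smooth and nonnegative, sum to $\chi$, and have supports with bounded overlap. If $x\in\operatorname{supp}\theta_Q$, then this support has diameter at most $C_2u(x)$, and the derivatives of $\theta_Q$ of order $j$ are bounded by a constant times $u(x)^{-j}$.

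Next, take a grid of spacing proportional to $\rho$ that comes within $\rho/8$ of every point of $[0,1]^d$. For a grid point $g$, let $\Psi_g$ be a rescaled fixed smooth bump. It equals one within $\rho/4$ of $g$ and vanishes beyond $\rho/2$. The *dictionary* consists of the functions
$$\Psi_g(x)\big((x-g)/\rho\big)^\beta,\qquad|\beta|\le N.$$
Write $H_v$ for the linear combination with coefficient vector $v$. By bounded overlap,
$$\|H_v\|_\gamma\le C\rho^{-\gamma}\|v\|_\infty. \tag{5}$$

*Part 2: Interpolation.* Draw $X=(X_1,\dots,X_\ell)$ independent and uniform. Call $X_i$ *active* if $0<u(X_i)\le h/2$. Its *neighbours* are the other points within distance $\rho$. Let $y$ list their positions $(X_j-X_i)/\rho$, and put
$$u_i=u(X_i)/\rho,\qquad\Lambda_i=\Lambda(y),\qquad\Lambda_i^\circ=\Lambda^\circ(u_i,y).$$
If $X_i$ is active and has at most $N$ neighbours, the following hold.

(I) Some $v$ with $\|v\|_1\le C\Lambda_i$ has $H_v(X_i)=1$ and $H_v(X_j)=0$ for all $j\ne i$.

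(II) If $X_i\in\operatorname{supp}\theta_Q$, some $v$ with $\|v\|_1\le C\delta\Lambda_i^\circ$ has $H_v=\theta_Qf_\omega$ at all $\ell$ points.

For (I), multiply the polynomial defining $\Lambda_i$ by $\Psi_g$, where $|g-X_i|\le\rho/8$.

For (II), we use the following fact. A smooth function $G$ can be interpolated at $j+1$ points of $\mathbb B$ by a polynomial of degree at most $j$ and norm at most $C\|G\|_{C^j}$. To see this, let $x_0$ be one of the points and write
$$G(x)=G(x_0)+\Big\langle x-x_0,\int_0^1\nabla G(x_0+s(x-x_0))\,ds\Big\rangle.$$
By induction, interpolate each component of the integral at the other $j$ points.

Now use the coordinates $(x-X_i)/\rho$. The function $\theta_Qf_\omega$ is supported within $C_2u_i$ of the origin. Its derivatives of order $j\le N$ are bounded by $C\delta u_i^{-j}$, because $u(X_i)\le h$. Call a neighbour *far* if $|y_j|>2C_2u_i$, and let
$$P(x)=\prod_{j\text{ far}}\big(1-\langle x,y_j\rangle/|y_j|^2\big).$$
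Each factor is at least $1/2$ on the support. Hence $G=\theta_Qf_\omega/P$, extended by zero, obeys the same derivative bounds.

Interpolate $G$ at the origin and at the $N'$ remaining neighbours, at cost $C\delta u_i^{-N'}$. Multiplying by $P$ gives a polynomial of norm at most $C\delta\Lambda^\circ_i$ that agrees with $\theta_Qf_\omega$ at $X_i$ and all its neighbours. Finally, multiply by $\Psi_g$. It equals one on $\operatorname{supp}\theta_Q$ and vanishes beyond distance $\rho$ from $X_i$. This proves (II).

Let $t>0$ be a threshold, fixed in Part 3. An active point is *bad* if it has more than $N$ neighbours or if $\min\{\Lambda_i,\Lambda_i^\circ\}>t$. Call $Q$ *good* if $\operatorname{supp}\theta_Q$ contains no bad point. These notions do not depend on $\omega$.

For good $Q$, there is a vector $v_Q$ with $\|v_Q\|_1\le C\delta t$ such that $H_{v_Q}=\theta_Qf_\omega$ at all $\ell$ points:

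- If the support contains no active point, take $v_Q=0$.
- If it contains an active point with $\Lambda_i^\circ\le t$, apply (II) at the first such point.
- Otherwise its active points, of which there are at most $N+1$, all have $\Lambda_i\le t$. Combine their vectors from (I).

Put $v_\omega(X)=\sum_{Q\text{ good}}v_Q$. The goodness of $Q$ and the vector $v_Q$ depend only on the points within $\rho$ of $\operatorname{supp}\theta_Q$, and $v_Q$ uses only nearby grid points. A ball of radius $3\rho$ contains at most $C(N+1)$ active points that are not bad. It therefore meets the supports of only boundedly many good $Q$ with $v_Q\ne0$.

Consequently there is a constant $C_3$, independent of $t$, such that for all $X,X'$ differing in one point,
$$\|v_\omega(X)\|_\infty\le C_3\delta t,\qquad\|v_\omega(X)-v_\omega(X')\|_1\le C_3\delta t. \tag{6}$$

*Part 3: Reversing the order of sampling.* Put $\sigma=c_2\rho^\gamma/\log m$ and $t=\sigma/(2C_3\delta)$. Let $\Xi$ have independent Laplace entries of scale $\sigma$, independent of $X$, and set $V=\Xi-v_\omega(X)$.

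To generate an environment, draw $V$ from its marginal law. The covariate law of the environment is the conditional law of $X$ given $V$. Its main effect is $H_V$ if $\|V\|_\infty\le4\sigma\log m$, and zero otherwise. By (5), for small $c_2$, every coefficient vector within this bound gives a function of Hölder norm at most $1/4$.

The density of $X$ given $V$ is proportional to $\exp(-\|V+v_\omega(X)\|_1/\sigma)$. By (6), changing one point changes it by a factor of at most $e^{1/2}<2$. This property survives integrating out later points. Hence the density of $X_i$ given $V,X_1,\dots,X_{i-1}$ lies in $[\frac12,2]$, and the environment is admissible.

All environments together have at most $Cm^{1+d\eta'}\le m^2$ coefficients. With probability at least $1-1/m$, all Laplace entries are therefore at most $3\sigma\log m$ in absolute value. On this event no main effect is replaced by zero, and
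$$\nu_e(X_i)=H_\Xi(X_i)-\sum_{Q\text{ good}}(\theta_Qf_\omega)(X_i).$$
This gives (4), where $\mu_i$ is $H_\Xi(X_i)$ clipped to $[-\frac14,\frac14]$ and
$$\xi_i=\sum_bf_b(X_i)\sum_{Q\text{ not good}}\theta_Q(X_i).$$
These variables do not depend on $\omega$.

*Part 4: The exposure.* The probability that some point in some environment has more than $N$ neighbours is at most $m(C\ell\rho^d)^N\le1/m$. This event contributes at most one to the sum in Definition 6.

Outside this event, a round in $B_b$ with $\xi_i\ne0$ is a bad point within $Ch$ of $B_b$, or one of the at most $N$ neighbours of such a point. Fix $p<d+1$. We integrate over the position of a given point and over the positions of its $N'\le N$ neighbours. By Lemma 5 and Markov's inequality, the probability that it is such a bad point is at most
$$Ch^{d-1}\rho\sum_{N'\le N}(\ell\rho^d)^{N'}t^{-p}\le Ch^{d-1}\rho\,t^{-p}.$$
Take $p=d+1-\eta'$. Since $\delta\ge1/m$, we have $t\le m$. The exposure is thus at most
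$$Cm^{\eta'}\rho\,\big(\delta\rho^{-\gamma}\log m\big)^{d+1}=C(\log m)^{d+1}m^{(1+d\kappa)\eta'}\,\ell^\kappa\delta^{d+1}.$$
For small $\eta'$ and large $m$, this is at most $m^\eta\ell^\kappa\delta^{d+1}$. ∎

### A.4 Proofs of Theorems 2 and 8 and Proposition 3

**Upper bounds.** For Step 1 of Algorithm 1, apply Lemma 9 with $q=d$, a small constant $h$, and $O=2(2T-1)Y$. This gives $\hat\tau$ with uniform error at most $1/(32L)$. Choose $\phi_0\in\Phi$ such that $|\hat\tau(\phi_0(z),z)|\le1/(16L)$ for all $z$. By (2), $\|\phi_0-\phi\|_\infty\le1/8$.

Suppose that a phase starts with $\|\phi_0-\phi\|_\infty\le\delta$ and that its estimates are accurate. For each $z$, one of the shifted boundaries is within $\delta/J$ of $\phi(z)$. By (2), the selected one is within
$$L^2\delta/J+2LC_1\zeta\le\delta/8$$
of $\phi(z)$. The new $\phi_0$ therefore exists and has error at most $\delta/2$.

During the phase, mistakes occur only where $|x_1-\phi(z)|\le3\delta$. Each round thus costs at most $C\delta^2$ in expectation. We have $I(\zeta)\ge cI(\delta)$, and $I$ is increasing. By Proposition 4 and (3), the phases together cost at most
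$$C\log m\sum_{\text{dyadic }\delta\ge\varepsilon_{m,\ell}}\frac{\delta^{-(d-1)/\gamma}}{I(\delta)}\le C\log m\,\frac{\varepsilon_{m,\ell}^{-(d-1)/\gamma}}{I(\varepsilon_{m,\ell})}=Cm\,\varepsilon_{m,\ell}^2\log m.$$
Step 1 costs $C\log m$, and Step 3 costs $Cm\varepsilon_{m,\ell}^2$. Some estimate fails with probability at most $Cm^{-2}\log m$, which contributes at most a constant. This proves the upper bound on $R(m,\ell)$. If all $\nu_e$ are equal, run the algorithm as if $\ell=m$.

For Theorem 8, use Algorithm 1 if $\varepsilon=\varepsilon_{m,\ell}$. Otherwise apply Lemma 9 to the trial, with $q=d$, $M=m+n$ and $h$ a large multiple of $(\log M/n)^{1/(2\gamma+d)}$. Then treat if and only if $\hat\tau>0$. By (2), the regret is at most $Cmh^{2\gamma}+2m/M^2\le Cm\varepsilon^2\log M$.

**Lower bounds.** Let the trial, if there is one, have independent uniform covariates, main effect zero and outcomes $\pm1$.

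**Lemma 10.** Suppose that a family of priors has exposure $\pi$, and that
$$m\delta^2h^{d-1}\max\{\delta,\pi\}\le1,\qquad n\delta^2h^d\le1.$$
For large $m$, every learner has regret at least $cm\delta^2$ on average over $\omega$ and $\Pi_\omega$.

*Proof.* Regard the learner's random seed as part of the data. Let $R_b(\omega)$ be the expected regret incurred in $B_b$ under $\Pi_\omega$. Let $\omega'$ differ from $\omega$ only at $b$.

We first bound the Kullback–Leibler divergence between the two auxiliary experiments. Revealing all $(X_i,\mu_i,\xi_i)$ can only increase it. All means in (4) lie in $[-\frac12,\frac12]$, so each outcome contributes at most $4/3$ times the squared difference of its means. This contribution is at most $C\delta^2$. For an online round it vanishes unless $X_i\in B_b$ and either $\xi_i\ne0$ or $T_i\ne\chi(X_i)$.

A round with $T_i\ne\chi(X_i)$ either has $|u(X_i)|\le8\delta$ or incurs regret at least $\delta$. Expected counts and regrets change by at most one between $\Pi_\omega$ and its auxiliary experiment. The chain rule therefore gives
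$$\mathrm{KL}\le C\delta^2\Big(nh^d+m\pi h^{d-1}+m\delta h^{d-1}+\frac{R_b(\omega)+1}{\delta}\Big)\le C\big(1+\delta R_b(\omega)\big).$$

Let $G_b$ consist of the points with $|u(x)|\le\delta$ and $\|x-x_b\|_\infty\le h/8$. It has volume at least $c\delta h^{d-1}$. On $G_b$, the functions $\tau_\omega$ and $\tau_{\omega'}$ have opposite signs and absolute value at least $\delta/2$.

Fix $x\in G_b$. The treatment that the learner would choose at $x$ in round $i$ is a test between $\omega$ and $\omega'$ based on the past. We use the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Under $\Pi_\omega$ and $\Pi_{\omega'}$, the two error probabilities then sum to at least $\frac12e^{-\mathrm{KL}}-2/m$. Under either prior, $X_i$ has density at least $1/L$ given the past.

If $R_b(\omega)\le1/\delta$, then $\mathrm{KL}\le C$. Integrating over $G_b$ and summing over $i$ yields
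$$R_b(\omega)+R_b(\omega')\ge c\,m\delta^2h^{d-1}.$$
If $R_b(\omega)>1/\delta$, the same bound holds because $m\delta^3h^{d-1}\le1$. Averaging over $\omega$ and summing over the $h^{1-d}$ cubes proves the lemma. ∎

Let $\varepsilon$ be as in Theorem 8, with $\varepsilon=\varepsilon_{m,\ell}$ if there is no trial. Choose $h$ so that $cm^{-\eta}\varepsilon\le\delta\le m^{-\eta}\varepsilon$. Then $n\delta^2h^d\le1$ for large $m$.

If $\delta<1/m$, Proposition 7(a) satisfies the other condition of Lemma 10. Otherwise, the better of (a) and (c) has $\max\{\delta,\pi\}\le Cm^\eta I(\delta)$. By (3),
$$m\delta^2h^{d-1}\max\{\delta,\pi\}\le Cm^{-\eta}\le1 .$$
In both cases the minimax regret is at least $cm^{1-2\eta}\varepsilon^2$. Since $\eta$ is arbitrary, this proves the lower bounds on $R(m,\ell)$ and $R(m,\ell,n)$.

For equal main effects, apply Lemma 10 and Proposition 7(a) with $\delta$ a small multiple of $m^{-\gamma/(2\gamma+d)}$. This completes the proofs of Theorems 2 and 8.

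For Proposition 3, use Proposition 7(b) with $\delta$ a small multiple of
$$\min\{m^{-\gamma/(3\gamma+d-1)},\ (m\ell)^{-\gamma/(2\gamma+2d)}\}.$$
If $\alpha<\alpha_2$, both terms exceed $m^{-\gamma/(2\gamma+d)}$ by a power of $m$. If $\alpha\ge\alpha_2$, the upper bound of Theorem 2 applies. ∎
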